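# Worst-case demand for the distributionally robust TSP with finitely many customers

Claude

*Autonomous unpublished manuscript*

Carlsson and Behroozi identified the density $f^*$ that maximizes the Beardwood–Halton–Hammersley approximation to the length of a travelling salesman tour over a Wasserstein ball. In this paper, we maximize the actual expected length of a tour through $N$ independent customers. We allow a convex or Lipschitz region in any dimension $d\ge2$, and a ball with any center, any finite order $p\geq 1$, and radius $t$. The worst-case length divided by $N^{1-1/d}$ equals $\beta_d^*\int (f^*)^{1-1/d}$, up to an error of order $(tN^{1/d})^{-1/d}$, where $\beta_d^*$ depends only on the dimension. For a fixed ball, the worst-case distributions converge weakly to $f^*$ at an explicit rate. We also prove that $\beta_d^*$ strictly exceeds the classical TSP constant for every $d\ge16$, so that in these dimensions $f^*$ itself is not asymptotically worst-case. Whether the constants differ for $2\le d\le15$ is left open.

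## 1 Introduction

Robust models of the travelling salesman problem (TSP) are often built in two steps. One first lets the number of customers grow, which replaces the length of a planar tour by a multiple of $\int\sqrt f$, where $f$ is the demand density. One then maximizes this integral over an ambiguity set. When that set is a Wasserstein ball around observed points $x_1,\dots,x_n$, the main theorem of Carlsson and Behroozi [2, Theorem 7] says that the maximizer has the form

$$f^*(x)=\frac1{4\left(\gamma_0\min_i\{\|x-x_i\|-\lambda_i\}+\gamma_1\right)^2}.\tag{1}$$

The order of the two steps matters. The limit in the first step is taken for one distribution at a time, whereas the worst distribution for $N$ customers may depend on $N$. An adversary can arrange demand in a pattern whose scale is the distance between neighboring customers. This costs almost nothing in Wasserstein distance, but it can change the tour length by a constant factor.

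In this paper, we maximize first. Our main result, Theorem 8, determines the worst-case expected tour length and the worst-case distributions, with error bounds for every $N$. In the plane, for a convex or Lipschitz region and a ball of radius $t$, it gives

$$\max_{\mu}\frac{\mathbf E_\mu\mathsf{TSP}(X_1,\dots,X_N)}{\sqrt N}=\beta_2^*\int\sqrt{f^*}+O\!\left(t^{-1/2}N^{-1/4}\right),$$

uniformly in the observed points. It also shows that, for a fixed ball, the maximizers converge weakly to (1). The constant $\beta_d^*$ accounts for the adversary's small-scale patterns. We prove that it exceeds the classical constant $\beta_d$ whenever $d\ge16$, so the two steps cannot be interchanged in general.

Section 2 collects the known results that we use. Section 3 proves the main theorem, and Section 4 compares the two constants. Two longer proofs appear in the supplement.

### 1.1 Related work

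#### 1.1.1 Robust optimization and vehicle routing

The closest work is [2], which follows the moment-based model of Carlsson and Delage [3] and also states a version of (1) in higher dimensions. Liu and Liu [12] derive a penalized counterpart of (1), a conic formulation, and scaling laws for the optimal value. These papers all optimize the continuous approximation.

Related formulas are proved by Vargas and Velasco [21] for relative entropy, and by Coudreuse [7] for integrals of powers of a density under a quadratic Wasserstein penalty. Our Lemma 6 is a variant of these results, and its normalization step is the logarithmic divergence argument used in [12]. Our contribution is the passage from the approximation to the tour length, together with the comparison of constants.

#### 1.1.2 Random and worst-case tours

The limit theorem for a fixed distribution is due to [1]; Dong and Cao [9] recently obtained $0.6421\le\beta_2\le0.8810$. For deterministic worst-case point sets, Steele and Snyder proved that a growth constant exists [20] and that the maximizers equidistribute [19]. Our adversary lies between these two models, since it chooses the distribution but not the sample.

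We use the two-sided partitioning technique of Redmond and Yukich [16]. Sphere packings were applied to worst-case tours by Moran [15], and tours through randomly occupied lattice sites were studied in [8].

#### 1.1.3 Optimization over Poisson intensities

Molchanov and Zuyev [14] developed first- and second-order optimality conditions for the intensity of a Poisson process. We test the second-order condition against a function with nonnegative Fourier transform, a device familiar from linear programming bounds for packings [5].

### 1.2 Notational conventions

Throughout, $d\ge2$, $1\le p<\infty$, and

$$\alpha=1-\frac1d,\qquad \kappa=\frac{d-2}{d-1},\qquad r_d=\frac{\Gamma(1+d/2)^{1/d}}{\sqrt\pi}.$$

Thus $\kappa<\alpha$, and $r_d$ is the radius of a ball of unit volume. We write $|\cdot|$ for volume or cardinality, and identify a density with its measure. A *box* is closed and axis-parallel. The total variation distance is $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The positive constants $c,C$ may change from line to line and depend only on $d$, $p$, and the region $\mathcal R$.

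## 2 Preliminaries

**Definition 1** (Wasserstein distance). For probability measures $\mu,\nu$ on $\mathcal R$, the quantity $W_p(\mu,\nu)^p$ is the minimum of $\int\|x-y\|^p\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

**Definition 2** (Regular region). A nonempty compact set $\mathcal R\subset\mathbb R^d$ is *regular* if there are $h_0>0$ and a $C^1$ vector field $v$ on $\mathbb R^d$, with bounded derivative, such that the closed ball of radius $h$ about $x+hv(x)$ lies in $\mathcal R$ for all $x\in\mathcal R$ and $0<h\le h_0$.

We assume throughout that $\mathcal R$ is regular. A convex body containing the ball of radius $s$ about $x_0$ is regular, with $v(x)=(x_0-x)/s$. So is the closure of a bounded Lipschitz domain, such as a simple polygon: combine the axes of its local interior cones by a partition of unity, and rescale.

For a probability measure $\mu$ whose absolutely continuous part has density $f$, put

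$$F(\mu)=\int f^\alpha\,dx,\qquad E_N(\mu)=N^{-\alpha}\,\mathbf E\,\mathsf{TSP}(X_1,\dots,X_N),$$

where the $X_i$ are independent with law $\mu$, and $\mathsf{TSP}$ is the length of a shortest closed tour.

**Theorem 3** (BHH theorem [1]). *There is a constant $\beta_d$ such that $E_N(\mu)\to\beta_dF(\mu)$ for every fixed, compactly supported $\mu$. Moreover,*

$$\beta_d\ge\left(1+\frac1{2d}\right)\Gamma(1+1/d)\,r_d.\tag{2}$$

The right side of (2) is the average of the expected distances to the nearest and second-nearest points of a unit Poisson process.

**Theorem 4** (Duality).

1. *(Lagrange [13, §8.6].) Let $F$ be concave and $W$ convex, both real-valued on a convex set, with $W<0$ somewhere. If $\sup\{F:W\le0\}$ is finite, it equals $\sup(F-\gamma W)$ for some $\gamma\ge0$.*
2. *(Sion [18].) On a product of compact convex sets, $\max\min=\min\max$ for any function that is concave and upper semicontinuous in the maximized variable, and convex and lower semicontinuous in the other.*
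3. *(Kantorovich [17, Chapter 1].) Let $\Lambda$ be the set of functions $\lambda$ on $\operatorname{supp}\nu$ with $\int\lambda\,d\nu=0$ and Lipschitz constant at most $p\operatorname{diam}(\mathcal R)^{p-1}$. Then*

$$W_p(\mu,\nu)^p=\max_{\lambda\in\Lambda}\int\phi_\lambda\,d\mu,\qquad \phi_\lambda(x)=\min_{y\in\operatorname{supp}\nu}\{\|x-y\|^p-\lambda(y)\}.$$

We also use the fact that $\mu\mapsto\int f^\alpha$ is concave and weakly upper semicontinuous on the probability measures on $\mathcal R$ [17, Proposition 7.7]. The next lemma records standard properties of tours.

**Lemma 5.** *Let $X=X^1\cup\dots\cup X^M$ be a finite subset of a box $B$.*

1. *$\mathsf{TSP}(X^1)\le\mathsf{TSP}(X)\le C\operatorname{diam}(B)|X|^\alpha$.*
2. *$\mathsf{TSP}(X)\le\sum_i\mathsf{TSP}(X^i)+C\operatorname{diam}(B)M^\alpha$.*
3. *If $X^i\subset B_i$ for boxes $B_i$ with nonempty, disjoint interiors, then*

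$$\mathsf{TSP}(X)\ge\sum_i\left[\mathsf{TSP}(X^i)-C\operatorname{diam}(B_i)(1+|X^i|^\kappa)\right].$$

*Proof.* Statement 1 is the triangle inequality and Few's bound [10]. For statement 2, connect the individual tours by a tour through one point of each.

For statement 3, continuity lets us assume that $X^i$ lies in the interior of $B_i$. It suffices to show that the part of an optimal tour of $X$ in this interior is at least as long as the $i$th summand. This is clear if the tour never leaves the interior. Otherwise, $X^i$ is covered by at most $|X^i|$ arcs of the tour in the interior, with endpoints on $\partial B_i$. Few's bound on each face gives a cycle through these endpoints of length at most $C\operatorname{diam}(B_i)(1+|X^i|^\kappa)$. The arcs, the cycle, and a second copy of every other edge of the cycle form a connected graph with even degrees. Its Euler tour visits $X^i$. □

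For a finite measure $m$, let $\ell(m)$ be the expected length of a shortest tour through a Poisson process with intensity $m$. By superposition and Jensen's inequality, Lemma 5 holds for $\ell$, with sums of measures in place of unions and masses in place of cardinalities. Coupling a sample of size $N$ with one of Poisson size, and applying statements 1 and 2, also gives

$$|\ell(N\mu)-N^\alpha E_N(\mu)|\le CN^{\alpha/2}.\tag{3}$$

## 3 Worst-case distributions for $N$ customers

Our input is a probability measure $\nu$ on $\mathcal R$, for example an empirical distribution, and a radius $0<t\le\operatorname{diam}(\mathcal R)$. Let $\mathcal B(t)$ be the set of probability measures $\mu$ on $\mathcal R$ with $W_p(\mu,\nu)\le t$. We study the problem

$$V_N(t)=\max_{\mu\in\mathcal B(t)}E_N(\mu).\tag{4}$$

The maximum is attained because $E_N$ is weakly continuous and $\mathcal B(t)$ is weakly compact.

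### 3.1 Comparison with the continuous approximation

The problem treated in [2] is instead of the form

$$V(t)=\max_{\mu\in\mathcal B(t)}F(\mu).\tag{5}$$

We need its solution for general $\nu$ and $p$, along with a stability estimate.

**Lemma 6.** *Problem (5) has a unique solution. It is a continuous, positive density*

$$f^*(x)=\left(\frac{\alpha}{\gamma_0\min_{y\in\operatorname{supp}\nu}\{\|x-y\|^p-\lambda^*(y)\}+\gamma_1}\right)^d\tag{6}$$

*with $\gamma_0\ge0$, $\gamma_1\in\mathbb R$ and $\lambda^*\in\Lambda$. Every $\mu\in\mathcal B(t)$ satisfies*

$$\mathrm{TV}(\mu,f^*)^2\le d\,\|f^*\|_\infty^{1/d}\,\bigl(V(t)-F(\mu)\bigr).\tag{7}$$

*Proof.* A maximizer exists by upper semicontinuity. The set $\Lambda$ is convex and compact in the uniform norm, and $\phi_\lambda$ is concave in $\lambda$. Theorem 4 therefore gives $\gamma_0\ge0$ and $\lambda^*\in\Lambda$ such that

$$G(\mu):=F(\mu)-\gamma_0\left(\int\phi_{\lambda^*}\,d\mu-t^p\right)$$

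has maximum $V(t)$ over all probability measures on $\mathcal R$. On $\mathcal B(t)$ we have $F\le G$, so every solution of (5) maximizes $G$.

Put $u=\gamma_0\phi_{\lambda^*}+\gamma_1$, which is a Lipschitz function. Regularity gives $\int_{\mathcal R}\|x-x_0\|^{-d}dx=\infty$ for each $x_0\in\mathcal R$, because every neighborhood of $x_0$ contributes at least $c$. Hence $\int(\alpha/u)^d$ tends to infinity as $\gamma_1$ decreases to $-\gamma_0\min\phi_{\lambda^*}$. It tends to zero as $\gamma_1\to\infty$. We may thus choose $\gamma_1$ so that $u>0$ and $f^*=(\alpha/u)^d$ has integral one.

Let $\mu=f\,dx+\mu_s$ be the Lebesgue decomposition of any probability measure. Since $u=\alpha(f^*)^{-1/d}$,

$$G(f^*)-G(\mu)=\int(f^*)^{-1/d}\left[(1-\alpha)f^*+\alpha f-f^\alpha(f^*)^{1-\alpha}\right]dx+\alpha\int(f^*)^{-1/d}d\mu_s.$$

The bracket is nonnegative, so the right side is at least $\|f^*\|_\infty^{-1/d}\bigl(1-\int f^\alpha(f^*)^{1-\alpha}\bigr)$. Hölder's inequality, followed by Cauchy–Schwarz applied to $\min(f,f^*)$ and $\max(f,f^*)$, gives

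$$\int f^\alpha(f^*)^{1-\alpha}\le\left(\int\sqrt{ff^*}\right)^{2/d}\le\left(1-\mathrm{TV}(\mu,f^*)^2\right)^{1/d}\le1-\frac{\mathrm{TV}(\mu,f^*)^2}d.$$

Therefore $f^*$ is the only maximizer of $G$, and hence the only solution of (5). Finally, $V(t)-F(\mu)\ge G(f^*)-G(\mu)$ on $\mathcal B(t)$, which proves (7). □

When $d=2$, $p=1$ and $\nu$ is empirical, (6) is formula (1).

### 3.2 Structure of the solution to (4)

We first determine what the adversary can achieve in a single cell. Let $a(s)$ be the supremum of $\ell(m)$ over all measures $m$ of mass $s$ on $[0,1]^d$.

**Lemma 7.** *There is a constant $\beta_d^*\in[\beta_d,\infty)$ such that*

$$|a(s)-\beta_d^*s^\alpha|\le C(1+s^\kappa)\qquad\text{for all }s\ge0.$$

*Proof.* See Section A of the supplement. □

**Theorem 8.** *Let $\mathcal R$ be regular, let $\nu$ be any probability measure on $\mathcal R$, and let $0<t\le\operatorname{diam}(\mathcal R)$ and $N\ge1$. Put $\eta=(tN^{1/d})^{-1/d}$, and let $f^*$ be the density (6). The following statements hold with $C$ independent of $\nu$, $t$ and $N$.*

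1. *The worst-case expected tour length satisfies*

$$\left|V_N(t)-\beta_d^*\int_{\mathcal R}(f^*)^\alpha\,dx\right|\le C\eta.$$

2. *If $\mu\in\mathcal B(t)$ and $E_N(\mu)\ge V_N(t)-\epsilon$ for some $\epsilon\ge0$, then*

$$W_1(\mu,f^*)^2\le C\|f^*\|_\infty^{1/d}(\epsilon+\eta).$$

*Proof.* The quantities $E_N$, $F$ and $W_1$ are bounded by $C$, and $\|f^*\|_\infty\ge1/|\mathcal R|$. We may therefore assume that $\eta$ is smaller than any prescribed constant.

*A grid.* Set $h=t\eta$, so that $h\le C\eta$ and $hN^{1/d}=\eta^{1-d}\ge1$. The map $\Phi(x)=x+\sqrt d\,h\,v(x)$ is a diffeomorphism that changes distances and volumes by factors $1+O(h)$. Let $Q_1,\dots,Q_M$ be the half-open cubes of a grid of side $h$ that meet $\Phi(\mathcal R)$. Their closures lie in $\mathcal R$ by regularity, so $M\le Ch^{-d}$.

Given $\mu$, let $\Phi\mu$ be its image under $\Phi$, let $q_i=\Phi\mu(Q_i)$, and let $\bar\mu$ spread mass $q_i$ uniformly over each $Q_i$. Then

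$$F(\bar\mu)=h\sum_iq_i^\alpha.$$

There is a constant $C_0$ such that any sum of measures with masses $q_i$, carried by the closures of the respective $Q_i$, is within $W_p$-distance $C_0h$ of $\mu$. In particular, this applies to $\bar\mu$.

The errors from Lemma 5, Lemma 7 and (3) will all be covered by the estimate

$$h\sum_i\bigl(1+(Nq_i)^\kappa\bigr)+M^\alpha+N^{\alpha/2}\le CN^\alpha\eta.\tag{8}$$

To verify it, note that by concavity the first two terms are at most

$$Ch^{1-d}(Nh^d)^\kappa=CN^\alpha(hN^{1/d})^{-1/(d-1)}=CN^\alpha\eta.$$

For the third term, use $\eta\ge cN^{-1/d^2}$ and $\alpha/2\ge1/d^2$.

*Changing the radius.* If $0<s\le s'$, $\mu\in\mathcal B(s')$ and $\theta=(s/s')^p$, then

$$\theta\mu+(1-\theta)\nu\in\mathcal B(s),\qquad F(\theta\mu+(1-\theta)\nu)\ge\theta F(\mu).\tag{9}$$

Since $h/t=\eta$, it follows that $|V(t\pm C_0h)-V(t)|\le C\eta$.

*Upper bound.* For any $\mu$, statement 2 of Lemma 5 gives

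$$\ell(N\Phi\mu)\le h\sum_ia(Nq_i)+CM^\alpha.$$

Also $E_N(\mu)\le(1+Ch)E_N(\Phi\mu)$. Lemma 7, (3) and (8) now yield

$$E_N(\mu)\le\beta_d^*F(\bar\mu)+C\eta.\tag{10}$$

If $\mu\in\mathcal B(t)$, then $\bar\mu\in\mathcal B(t+C_0h)$. Hence $V_N(t)\le\beta_d^*V(t)+C\eta$.

*Lower bound.* Let $\mu$ solve (5) with radius $t-C_0h$. Jensen's inequality on each cube and a change of variables give

$$F(\bar\mu)\ge F(\Phi\mu)\ge(1-Ch)F(\mu)\ge V(t)-C\eta.$$

On the closure of $Q_i$, choose $\mu_i$ of mass $q_i$ with $\ell(N\mu_i)\ge h(a(Nq_i)-1)$. The measure $\mu'=\sum_i\mu_i$ belongs to $\mathcal B(t)$. Statement 3 of Lemma 5, together with Lemma 7, (3) and (8), gives

$$E_N(\mu')\ge\beta_d^*F(\bar\mu)-C\eta\ge\beta_d^*V(t)-C\eta.$$

This proves statement 1.

*Near-maximizers.* Let $\mu$ be as in statement 2. By (10) and statement 1, $F(\bar\mu)\ge V(t)-C(\epsilon+\eta)$. Apply (9) to $\bar\mu$ with $s=t$ and $s'=t+C_0h$. The resulting measure $\tilde\mu\in\mathcal B(t)$ satisfies

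$$F(\tilde\mu)\ge V(t)-C(\epsilon+\eta),\qquad W_1(\mu,\tilde\mu)\le C\eta.$$

Statement 2 follows from (7) and the inequality $W_1\le\operatorname{diam}(\mathcal R)\,\mathrm{TV}$. □

### 3.3 Variations and extensions

**Increasing amounts of data.** Theorem 5 of [2] establishes consistency of the continuous approximation. Because our error bound is uniform in $\nu$, it yields a counterpart for actual tours. Suppose that the centers $\nu_n$ satisfy $W_p(\nu_n,\mu_0)\le t_n\to0$, where $\mu_0$ is the true distribution, and that $t_nN_n^{1/d}\to\infty$. Then

$$V_{N_n}(t_n)\to\beta_d^*F(\mu_0).$$

Indeed, $\mu_0$ is feasible for (5), and the maximizers converge weakly to $\mu_0$. Upper semicontinuity gives $V(t_n)\to F(\mu_0)$, and Theorem 8 applies.

**Very small radii.** The error cannot tend to zero with $N$ uniformly in $t$. Let $\nu$ be uniform on the centers of $N=k^d$ equal subcubes of the unit cube, with $k\ge2$. Then $V_N(t)\ge E_N(\nu)\ge c$. If $t=\tau N^{-1/d}$, a feasible measure has mass at most $\sqrt\tau$ outside the balls of radius $\sqrt\tau N^{-1/d}$ about these centers. Hölder's inequality gives $V(t)\le C\sqrt\tau+\tau^{\alpha/2}$, which vanishes as $\tau\to0$.

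## 4 Comparing the two constants

Fix $\nu$ and $t$. Theorems 3 and 8 show that

$$\lim_{N\to\infty}\frac{E_N(f^*)}{V_N(t)}=\frac{\beta_d}{\beta_d^*},$$

and that no other fixed distribution in the ball has a larger limit. This fraction depends on neither the region nor the data. The next theorem shows that it can be less than one, even though the worst-case distributions converge weakly to $f^*$.

**Theorem 9.** *We have $\beta_d^*>\beta_d$ for every $d\ge16$. Moreover, $\beta_{24}^*>1.1\,\beta_{24}$.*

The proof occupies the next two subsections.

### 4.1 Dimensions $d\ge49$

If the constants were equal, the uniform intensity would be asymptotically optimal on a cube. The second-order condition for this optimality has the following consequence.

**Lemma 10.** *Suppose that $\beta_d^*=\beta_d$. Let $r>0$, $0<\theta<1$ and $\hat g(\xi)=\exp(-2\pi^2r^2\|\xi\|^2/d)$. Then*

$$(1-\theta)\alpha\beta_d\le r+\frac{\Gamma(\alpha)r^2}{4r_d}+2r_d\,\|(\hat g-\theta)_+\|_{L^2(\mathbb R^d)}.$$

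*Proof.* See Section B of the supplement. □

Take $r=r_d/2$, and choose $\theta$ so that $\{\hat g\ge\theta\}$ is the ball of volume $1/8$. Stirling's bound $\Gamma(1+d/2)\ge\sqrt{\pi d}\,(d/2e)^{d/2}$ gives, for $d\ge49$,

$$\log\frac1\theta=\frac{\pi^2r_d^4\,8^{-2/d}}{2d}\ge\frac{d\,(\pi d/8)^{2/d}}{8e^2}\ge\frac{d+2\log(\pi d/8)}{8e^2}>0.928.$$

Thus $\theta<0.396$.

On this ball, $\hat g=\theta^y$, where $y\in[0,1]$ is the squared ratio of $\|\xi\|$ to the radius. Convexity gives $\theta^y-\theta\le(1-\theta)(1-y)$. The average of $(1-y)^2$ over the ball is $8/((d+2)(d+4))$, so $\|(\hat g-\theta)_+\|_2\le(1-\theta)/d$. If the constants were equal, Lemma 10 would therefore give

$$(1-\theta)\left(\frac{\alpha\beta_d}{r_d}-\frac2d\right)\le\frac12+\frac{\Gamma(\alpha)}{16}.\tag{11}$$

Convexity of $\Gamma$ gives $\Gamma(1+1/d)\ge1-0.578/d$. With (2), this implies $\alpha\beta_d/r_d\ge1-1.1/d$ for $d\ge49$. The left side of (11) is then at least $0.604\,(1-3.1/49)>0.565$. On the other hand, $\Gamma(\alpha)\le1/\alpha\le49/48$, so the right side is less than $0.564$. This contradiction proves Theorem 9 for $d\ge49$.

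### 4.2 Dimensions $16\le d\le48$

In this range we place the demand on a dense sphere packing. Let $\Delta_d$ be the maximal packing density in $\mathbb R^d$, and put $\delta_d=2\Delta_d^{1/d}r_d$. The largest possible minimum distance among $j$ points in the unit cube is then $(\delta_d+o(1))j^{-1/d}$.

**Lemma 11.** *For every $d\ge2$,*

$$\beta_d^*\ge\delta_d\sup_{s>0}\frac{1-e^{-s}}{s^\alpha}\ge\delta_d\left(\frac2{ed}\right)^{1/d},\tag{12}$$

$$\beta_d\le U_d\,r_d+\frac{0.226^\alpha}{\alpha}\,\delta_d,\qquad U_d:=0.775\,\frac d{d+1}\,10.51^{1/d}.\tag{13}$$

*Proof.* Put mass $s$ at each of $j$ optimally separated points in the unit cube. The expected number of occupied points is $j(1-e^{-s})$, so

$$a(sj)\ge(\delta_d+o(1))\,j^{-1/d}\bigl(j(1-e^{-s})-1\bigr).$$

Letting $j\to\infty$ gives the first inequality in (12). For the second, take $s=2/d$ and use $1-e^{-s}\ge se^{-s/2}$.

To prove (13), consider a unit Poisson process in $\mathbb R^d$, ordered by first coordinate. Draw an arc from $x$ to a later point $y$ when $y$ is among the six nearest later points to $x$, and $x$ is among the six nearest earlier points to $y$.

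For given $x,y$, put $m=\frac12(\|x-y\|/r_d)^d$. The arc is present when each of two half-balls of volume $m$ contains at most five other points. These are decreasing events, so they are positively correlated by the Harris inequality [11, Theorem 20.4]. The arc therefore has probability at least $\Pr(T>m)$, where $T=\min(Y_1,Y_2)$ and $Y_1,Y_2$ are independent gamma variables with shape $6$ and scale $1$. Delete arcs independently so that this probability becomes exactly $\Pr(T>m)$.

The variables $Y_1+Y_2$ and $|Y_1-Y_2|/(Y_1+Y_2)$ are independent, and the latter has mean $q=\binom{12}6/4^6=231/1024$. Consequently,

$$\mathbf ET=6-6q,\qquad\mathbf ET^2=42-78q,\qquad 2\,\mathbf ET^2/\mathbf ET<10.51.$$

Keep only the points and arcs in $[0,L]^d$. All in-degrees and out-degrees are at most six. König's edge-coloring theorem for bipartite graphs splits the arcs into six classes, each with in-degrees and out-degrees at most one. Since arcs increase the first coordinate, each class is a family of disjoint paths covering the points, where isolated points count as paths.

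Choose a class uniformly at random. By the Mecke formula [11, Chapter 4], its expected number of arcs is $(\mathbf ET/6+o(1))L^d$. Its expected number of paths is thus $(q+o(1))L^d$. Its expected length, divided by $L^d$, tends to

$$\frac{r_d}6\int_0^\infty(2m)^{1/d}\Pr(T>m)\,dm\le r_d\,\frac{\mathbf ET}6\,\frac d{d+1}\left(\frac{2\,\mathbf ET^2}{\mathbf ET}\right)^{1/d}\le U_d\,r_d,$$

where the first inequality is Hölder's.

It remains to join the paths. While $i\ge2$ paths remain, select one endpoint of each and join the closest two, at cost at most $(\delta_d+o(1))Li^{-1/d}$ as $i\to\infty$. Finally, close the last path. For every $\epsilon>0$, this turns $j$ paths into a tour at cost at most $(\delta_d+\epsilon)Lj^\alpha/\alpha+C_\epsilon L$. Take expectations, use Jensen's inequality and $q<0.226$, and let $L\to\infty$ and then $\epsilon\to0$. This gives (13). □

Define $P_d=(2/(ed))^{1/d}-0.226^\alpha/\alpha$. Lemma 11 says that

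$$\beta_d^*-\beta_d\ge P_d\,\delta_d-U_d\,r_d.$$

For $d\ge16$, the sequence $P_d$ is positive and increasing, $U_d$ is decreasing, and $r_d$ is increasing.

We bound $\delta_d$ using the laminated lattices [6, Chapter 6, Table 6.1]. They have minimum distance $2$, and their Gram determinants $D_1,\dots,D_{24}$ are

$$\begin{gathered}4,\ 12,\ 32,\ 64,\ 128,\ 192,\ 256,\ 256,\ 512,\ 768,\ 1024,\ 1024,\\1024,\ 768,\ 512,\ 256,\ 256,\ 192,\ 128,\ 64,\ 32,\ 12,\ 4,\ 1,\end{gathered}$$

with $D_{24+j}=2^{-j}D_j$ for $1\le j\le24$. Hence $\delta_d\ge2D_d^{-1/(2d)}$. In the following table, $U_d/P_d$ is evaluated at the left end of each range and $r_d$ at the right end.

| $d$ | $U_d/P_d\le$ | $r_d\le$ | Product $\le$ | $\delta_d\ge$ |
|---|---|---|---|---|
| 16 | 1.508 | 1.095 | 1.652 | 1.681 |
| 17 | 1.477 | 1.123 | 1.659 | 1.699 |
| 18–19 | 1.450 | 1.176 | 1.706 | 1.728 |
| 20–23 | 1.404 | 1.275 | 1.791 | 1.802 |
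| 24–31 | 1.337 | 1.451 | 1.941 | 1.949 |
| 32–37 | 1.256 | 1.570 | 1.972 | 2.000 |
| 38–43 | 1.218 | 1.681 | 2.048 | 2.082 |
| 44–48 | 1.190 | 1.767 | 2.103 | 2.233 |

Every row gives $P_d\delta_d>U_dr_d$. For $d=24$, Lemma 11 and $\delta_{24}\ge2$ give

$$\frac{\beta_{24}^*}{\beta_{24}}\ge\frac{0.8648\,\delta_{24}}{1.065+0.251\,\delta_{24}}>1.1.$$

This completes the proof of Theorem 9. □

*Remark 12.* Taking $s=3/4$ and the face-centered cubic lattice in (12) proves $\beta_3^*>0.717$. The simulations in [4] suggest $\beta_3\approx0.698$, which is evidence, but not a proof, that the constants already differ for $d=3$. In the plane, (12) gives only $\beta_2^*>0.685$, below the estimate $\beta_2\approx0.712$.

## 5 Conclusions

The density found by Carlsson and Behroozi describes where worst-case demand lies for the actual expected tour length, with explicit error bounds, in the plane and in every higher dimension. The corresponding workload is governed by $\beta_d^*$, which is strictly larger than $\beta_d$ for $d\ge16$. We have not decided whether the constants differ for $2\le d\le15$, and we do not claim that the rates in Theorem 8 are optimal. That theorem reduces the asymptotic exactness of the planar model, for all regular regions and all data, to the single question of whether $\beta_2^*=\beta_2$.

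# Supplement

## A Proof of Lemma 7

Put $\beta^*=\liminf_{s\to\infty}a(s)/s^\alpha$. The function $a$ is nondecreasing. Theorem 3, (3) and Lemma 5 show that $\beta_d\le\beta^*<\infty$.

**Upper bound.** We claim that every measure $m$ of mass $s$ on a box $B$ satisfies

$$\ell(m)\le\beta^*s^\alpha|B|^{1/d}+C\operatorname{diam}(B)(1+s^\kappa).\tag{14}$$

We may assume $s>0$ and, by enlarging $B$ and passing to a limit, $|B|>0$. For large $S$, a cube of side $L=(S|B|/s)^{1/d}$ contains $M$ translates of $B$ with disjoint interiors, where $M\le S/s$ and $M\sim S/s$. Place a copy of $m$ in each. Statement 3 of Lemma 5 gives

$$La(S)\ge M\left[\ell(m)-C\operatorname{diam}(B)(1+s^\kappa)\right].$$

Divide by $M$ and let $S\to\infty$ along a sequence realizing the lower limit. This proves (14). In particular, the upper bound of the lemma holds, and $a(s)/s^\alpha\to\beta^*$.

**A lower bound at a nearby mass.** Fix a large $s$. Take a measure of mass $k^ds$ whose value is within $1$ of $a(k^ds)$, and divide the unit cube into $k^d$ equal subcubes. Their masses $s_i$ have average $s$, and

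$$a(k^ds)-1\le\frac1k\sum_ia(s_i)+Ck^{d-1}.$$

For large $k$, the average of the $a(s_i)$ is therefore at least $\beta^*s^\alpha-C$.

Let $\tau$ be the tangent line to $z\mapsto\beta^*z^\alpha$ at $s$. The average of the $\tau(s_i)$ is $\beta^*s^\alpha$, so some $z=s_i$ satisfies

$$a(z)\ge\tau(z)-C\ge\beta^*z^\alpha-C.\tag{15}$$

By (14), this $z$ also satisfies $\tau(z)-\beta^*z^\alpha\le C(1+z^\kappa)$. Outside $[s/2,2s]$, the left side is at least $c\max(s,z)^\alpha$. Since $\kappa<\alpha$, we conclude that $z\in[s/2,2s]$ when $s$ is large.

**A lower bound at every mass.** Given a large $\sigma$, apply (15) with $s=2\sigma$. We obtain a measure $m$ of mass $z\in[\sigma,4\sigma]$ with $\ell(m)\ge\beta^*z^\alpha-C$.

Let $\theta\geq 0$ be the least number with $m([0,\theta]^d)\ge\sigma$. Splitting boundary mass if necessary, write $m$ as a measure of mass $\sigma$ on $[0,\theta]^d$ plus a remainder carried by $d$ boxes of total volume $1-\theta^d$. Lemma 5, (14) and Hölder's inequality give

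$$\beta^*z^\alpha\le\theta\,a(\sigma)+\beta^*(z-\sigma)^\alpha(1-\theta^d)^{1/d}+C\sigma^\kappa.\tag{16}$$

Since $z^\alpha-(z-\sigma)^\alpha\ge c\sigma^\alpha$ and $a(\sigma)\le C\sigma^\alpha$, inequality (16) forces $\theta\ge c$ for large $\sigma$. Hölder's inequality also gives

$$\sigma^\alpha\theta+(z-\sigma)^\alpha(1-\theta^d)^{1/d}\le z^\alpha.$$

Substituting into (16), we find $\theta(\beta^*\sigma^\alpha-a(\sigma))\le C\sigma^\kappa$. This is the required lower bound for large $\sigma$. Bounded values of $\sigma$ are covered by increasing $C$. □

## B Proof of Lemma 10

Write $\beta=\beta_d=\beta_d^*$ and $b=\alpha\beta$. Fix $0<\epsilon<1/2$, and let $Q=[0,L]^d$ with $L$ an integer. Terms $o(\cdot)$ refer to $L\to\infty$ with the other parameters fixed.

The hypothesis makes the uniform intensity optimal only up to an error $o(L^d)$, which does not allow us to differentiate there. We therefore work at the exact maximizer of a penalized problem.

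**The penalized problem.** For a measurable $\rho:Q\to[1-\epsilon,1+\epsilon]$, let $\Pi$ consist of a Poisson process with intensity $\rho$ together with the corner $0$. Define

$$J(\rho)=\mathbf E\,\mathsf{TSP}(\Pi)-b\int_Q\rho-\epsilon\int_Q(\rho-1)^2.$$

The first term is $\ell(\rho)+O(L)$, and it has the uniformly convergent expansion

$$e^{-\int\rho}\sum_{n\ge0}\frac1{n!}\int_{Q^n}\mathsf{TSP}(0,x_1,\dots,x_n)\prod_i\rho(x_i)\,dx.\tag{17}$$

It is thus weakly continuous on the admissible set, which is weakly compact in $L^2(Q)$. Hence $J$ is weakly upper semicontinuous and has a maximizer, which we call $\rho$ from now on.

If $\bar\rho$ is the mean of $\rho$, Lemma 7 and concavity give

$$\mathbf E\,\mathsf{TSP}(\Pi)-b\int\rho\le(\beta\bar\rho^{\,\alpha}-b\bar\rho+o(1))L^d\le(\beta-b+o(1))L^d.$$

Since $J(\rho)\ge J(1)=(\beta-b+o(1))L^d$, we obtain $\int(\rho-1)^2=o(L^d)$. The set

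$$A=\{x\in Q:\ |\rho(x)-1|\le\epsilon/2,\ \operatorname{dist}(x,\partial Q)\ge\sqrt L\}$$

therefore satisfies $|Q\setminus A|=o(L^d)$.

**Optimality conditions.** Put

$$I_x=\mathsf{TSP}(\Pi\cup\{x\})-\mathsf{TSP}(\Pi),\qquad H(x)=\mathbf EI_x,$$

$$K(x,y)=\mathbf E\left[\mathsf{TSP}(\Pi\cup\{x,y\})-\mathsf{TSP}(\Pi)\right]-H(x)-H(y).$$

The first two derivatives of (17) in a bounded direction $\varphi$ are $\int H\varphi$ and $\iint K(x,y)\varphi(x)\varphi(y)$, as termwise differentiation shows (see also [14]). Every bounded direction supported in $A$ is admissible with either sign. Thus $H=b+2\epsilon(\rho-1)$ almost everywhere on $A$. After removing a null set from $A$, we have

$$|H-b|\le\epsilon\ \text{ on }A,\qquad\iint_{A\times A}K(x,y)\varphi(x)\varphi(y)\,dx\,dy\le2\epsilon\int_A\varphi^2.\tag{18}$$

Let $Z_x$ be the distance from $x$ to $\Pi$. Then $0\le I_x\le2Z_x$ and $\Pr(Z_x>s)\le e^{-cs^d}$, so $H\le C$ throughout $Q$. For a unit Poisson process, the distance to the nearest point is $r_dY^{1/d}$, with $Y$ standard exponential. Comparison with the intensities $1\pm\epsilon$, and $\Gamma(1+2/d)\le1$, give

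$$\mathbf EZ_x^2\le r_d^2+O(\epsilon)+o(1),\qquad\mathbf EZ_x^{-1}\le\frac{\Gamma(\alpha)}{r_d}+O(\epsilon)+o(1),\tag{19}$$

uniformly over points at distance at least $\sqrt L$ from $\partial Q$.

**The test function.** We use the Fourier transform with kernel $e^{-2\pi i\xi\cdot x}$. The function $\hat g$ in the lemma is the transform of the centered Gaussian density $g$ with covariance $(r^2/d)\mathrm{Id}$. Let $g_0$ be another centered isotropic Gaussian density, and define the real, even functions $\chi$ and $\psi$ by

$$\hat\chi=(\hat g-\theta\hat g_0)_+,\qquad\psi=\theta g_0-g+\chi.$$

Then $\hat\psi=(\theta\hat g_0-\hat g)_+$ is nonnegative and integrable. For a function $w$ on $\mathbb R^d$, write

$$\langle K,w\rangle=L^{-d}\iint_{A\times A}K(x,y)\,w(x-y)\,dx\,dy.$$

Apply (18) to $\cos(2\pi\xi\cdot x)$ and $\sin(2\pi\xi\cdot x)$, add the two inequalities, and integrate against $\hat\psi(\xi)$. The result is

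$$\theta\langle K,g_0\rangle-\langle K,g\rangle+\langle K,\chi\rangle\le2\epsilon\,\psi(0).\tag{20}$$

We estimate the three terms in turn.

**First term.** Adding a point cannot shorten a tour, so $K(x,y)\ge-H(y)$. Hence

$$\langle K,g_0\rangle\ge-b-\epsilon.\tag{21}$$

**Second term.** Write $x=z-w/2$ and $y=z+w/2$, a change of variables with Jacobian one. Let $z',z''\in\Pi$ be the neighbors of $z$ in an optimal tour of $\Pi\cup\{z\}$. Replacing $z$ by $x,y$ increases the length by

$$e(z,w)=\|z'-x\|+\|w\|+\|y-z''\|-\|z'-z\|-\|z-z''\|,$$

which is nonnegative by the triangle inequality. It follows that

$$K(x,y)\le H(z)-H(x)-H(y)+\mathbf E\,e(z,w).$$

The points $z',z''$ do not depend on $w$. By Jensen's inequality, $\int\|w\|g(w)\,dw\le r$ and

$$\int\|z'-z+w/2\|\,g(w)\,dw\le\sqrt{\|z'-z\|^2+r^2/4}\le\|z'-z\|+\frac{r^2}{8Z_z}.$$

The corresponding bound holds for $z''$, so $\int e(z,w)g(w)\,dw\le r+r^2/(4Z_z)$.

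The measure $L^{-d}g(x-y)\,dx\,dy$ gives $A\times A$ mass $1-o(1)$, and the part with $z\notin A$ has mass at most $L^{-d}|Q\setminus A|=o(1)$. Midpoints of points of $A$ are at distance at least $\sqrt L$ from $\partial Q$. Using (18), (19) and $H\le C$, we conclude that

$$\langle K,g\rangle\le-b+r+\frac{\Gamma(\alpha)r^2}{4r_d}+O(\epsilon)+o(1).\tag{22}$$

**Third term.** For bounded $\varphi$, the Mecke formula gives

$$\operatorname{Cov}\Bigl(I_x,\sum_{y\in\Pi\setminus\{0\}}\varphi(y)\Bigr)=\int K(x,y)\varphi(y)\rho(y)\,dy,$$

and the sum has variance $\int\varphi^2\rho$. Take $\varphi(y)=\chi(x-y)\mathbf 1_A(y)/\rho(y)$. Cauchy–Schwarz, the bound $I_x\le2Z_x$ and (19) yield

$$|\langle K,\chi\rangle|\le\bigl(2r_d+O(\epsilon)+o(1)\bigr)\|\chi\|_2.\tag{23}$$

**Conclusion.** Substitute (21)–(23) into (20). The function $\psi$ depends on neither $L$ nor $\epsilon$, so letting $L\to\infty$ and then $\epsilon\to0$ gives

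$$(1-\theta)b\le r+\frac{\Gamma(\alpha)r^2}{4r_d}+2r_d\|\chi\|_2.$$

Finally, let the variance of $g_0$ tend to zero. By Plancherel's theorem and dominated convergence, $\|\chi\|_2\to\|(\hat g-\theta)_+\|_2$, which proves the lemma. □
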